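# Real-time factor-augmented sparse MIDAS nowcasting with arbitrary predictors and generic coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factor-augmented sparse MIDAS regressions are judged by their cumulative out-of-sample errors, often through crises. Their theory is in-sample and assumes stationarity, mixing and a lower eigenvalue bound. This paper gives a randomized polynomial-time nowcasting procedure that needs none of these conditions. We assume that the errors are martingale differences, that dimensions and magnitudes are polynomial in the number of dates $T$, and that the $s$ nonzero coefficients are generic: each has a bounded density, relative to its range, given the predictors and the rest of the model. The loss is the squared error for the conditional mean, capped at a level $\sigma^2$ that dominates the noise. With $R$ factors, the expected cumulative loss is at most $\sigma^2(s+R)T^{o(1)}$ plus a constant multiple of the approximation error. The order $\sigma^2s$ cannot be improved. Extensions cover a dense component and, for a bounded target, autoregressive terms and unknown breaks.

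*Keywords:* factor models, mixed-frequency data, nowcasting, online sparse regression, smoothed analysis

## 1 Introduction

Nowcasts matter most when the economy stops resembling its past. Volatilities jump, correlations change, and series that used to move together separate. A useful guarantee should survive such episodes, and it should concern the nowcasts actually issued.

Beyhum and Striaukas (2023) combine MIDAS weighting, principal components and the sparse-group LASSO. They evaluate the method by its cumulative squared errors over an expanding window and find its main gains during the COVID-19 pandemic. Their theorem bounds the in-sample error for stationary, $\tau$-mixing data with strong factors, when the factor-adjusted predictors have a covariance matrix with eigenvalues bounded below. It covers neither that criterion nor that episode. This paper asks whether the sparse plus dense rate can be attained in real time without a model for the predictors.

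The obstacle is computational. Averaging over all sparse models gives a cumulative error of order $s\log(pT)$ with $p$ predictors, but no efficient implementation is known. Standard efficient procedures pay a power of $p$ or of $T$, or restrict the design.

We remove the obstacle when the values of the nonzero coefficients are generic. The procedure passes the data through a small number of layers. Each layer first partials out a random sample of predictors by recursive least squares. It then fits a sparse model to a deliberately noisy copy of the target. Finally, it screens the predictors against the errors of the previous layer, and those that pass are sampled more often in the next one.

For martingale difference errors and polynomially bounded dimensions and magnitudes, the cumulative capped squared error is $\sigma^2(s+R)T^{o(1)}$ plus the approximation error. The support is arbitrary. The predictors may be collinear, trending, or hit by polynomially large shocks. The cap $\sigma^2$ can be of order $\log T$ for Gaussian errors and $T^{1/q}$ for errors with $2q$ moments. To our knowledge, this is the first polynomial-time sequential guarantee for unrestricted predictors that is linear in $s$ and subpolynomial in $p$ and $T$.

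The result does not contain that of Beyhum and Striaukas, who allow serially correlated errors and every sparse vector. The $T^{o(1)}$ factor is also large. The theorem shows what is attainable, and we make no claim about performance in quarterly samples.

**Literature review.** Sparse MIDAS regression is studied by Babii et al. (2022), and factor-augmented sparse regression by Fan et al. (2023) and Babii et al. (2026). All impose eigenvalue conditions.

In sequential regression, Gerchinovitz (2013) obtains sparsity regret bounds for arbitrary data, with a forecaster that is not known to be efficiently computable. Recursive ridge methods pay order $p\log T$ (Vovk, 2001). Exponentiated gradient pays order $\|\delta\|_1\sqrt{T\log p}$ for a coefficient vector $\delta$ (Kivinen and Warmuth, 1997). Kale et al. (2017) give efficient procedures under restricted isometry.

For worst-case coefficients, there is evidence of computational hardness even offline (Zhang et al., 2014; Kelner et al., 2024). The closest positive result is that of Chandrasekaran et al. (2025). For any fixed design, a uniformly random support and arbitrary coefficient values, they obtain an in-sample mean squared error of order $s^2/\sqrt T$, up to logarithms. We randomize the values and not the support, and obtain nearly $s/T$ sequentially. Candès and Plan (2009) use random supports and signs for incoherent designs.

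Several tools are borrowed. The genericity condition comes from smoothed analysis (Spielman and Teng, 2004; Beier and Vöcking, 2006). The filters are recursive residuals (Brown et al., 1975), cascaded as in Gentleman and Kung (1981). Reweighted sampling follows Clarkson (1995), and screening follows Bai and Ng (2008). Noise is added to limit adaptivity as in Dwork et al. (2015). The sparse step is a betting scheme in the style of Orabona and Pál (2016).

**Notation.** Let $[T]=\{1,\dots,T\}$. A series is a vector in $\mathbb R^T$, and $\|\cdot\|$ is the Euclidean norm. The letter $C$ denotes numerical constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

## 2 Real-time factor-augmented sparse MIDAS regression

Let $w_t\in\mathbb R^p$ collect the MIDAS-weighted predictors, built from any dictionary. Let $f_t\in\mathbb R^R$ collect observed factors or real-time factor estimates. The model is
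$$y_t=m_t+\varepsilon_t,\qquad m_t=w_t^\top\delta+f_t^\top\gamma+a_t,\qquad t\in[T],\tag{1}$$
where $\delta$ is sparse and $a_t$ is the approximation error. Write $x_t=(w_t^\top,f_t^\top)^\top$, $\beta=(\delta^\top,\gamma^\top)^\top$ and $b_t=x_t^\top\beta$. At date $t$ the nowcaster sees $x_t$, issues $\widehat y_t$, and then sees $y_t$.

The procedure takes a scale $\sigma>0$ and integers $L\ge3$ and $h\in[L]$. Set
$$N=h^2,\quad B=p^{1/h},\quad \varrho=e^{4L/N},\quad \eta=e^{-2L},\quad \mathcal K=\{4^i\eta:0\le i\le4L\}.$$
The noise levels are $\sigma_n=\varrho^{N-n}\sigma_N$ for $0\le n\le N$, with $\sigma_N=L^{C_0N}B\varrho\,\sigma$. The numerical constant $C_0\ge1$ is fixed in Section A.1.

**Filters.** For a series $r$, put $F_t=\eta+\sum_{i\le t}r_i^2$. The recursive residual of a series $v$ on $r$ is
$$(\Phi_rv)_t=\sqrt{\frac{F_{t-1}}{F_t}}\left(v_t-\frac{r_t}{F_{t-1}}\sum_{i<t}r_iv_i\right).$$
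A *stage* $(j,t_0,K)$ receives a collection of series, including one for each regressor, and applies $\Phi_r$ to all of them. Here $r$ equals the incoming series of regressor $j$ on a window and is zero elsewhere. The window starts at $t_0$. It ends at the first date when the sum of squares of that series since $t_0$ reaches $K$, or at $T$ if there is no such date. Outside its window a stage changes nothing.

A *cascade* is a composition of stages. Its output at date $t$ has the form $\alpha_tv_t-P_t(v)$, where $\alpha_t\in(0,1]$ and $P_t(v)$ is linear in $v_1,\dots,v_{t-1}$.

**Layers.** Layer $n\in[N]$ builds a cascade $\Phi_n$. We write $v^{(n)}=\Phi_n\cdots\Phi_1v$ and $v^{(0)}=v$, so that $x_j^{(n)}$ is the filtered series of regressor $j$.

In layer $n$, regressor $j$ has a *level* $k_n(j,t)\in\{0,\dots,h\}$, nondecreasing in $n$ and $t$. In layer 1, predictors have level $0$ and factors have level $h$. Let $t_n(j,k)$ be the first date with $k_n(j,t)\ge k$, or $T+1$ if there is none. A *candidate* is a triple $(j,k,K)$ with $j\in[p]$, $k<h$, $K\in\mathcal K$ and $t_n(j,k)\le T$. Its stage is $(j,t_n(j,k),K)$. All random draws below are independent of each other and of the data.

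*Step 1 (filtering).* Give each candidate $(j,k,K)$ a Poisson process of labels on $[0,1]$ with rate $B^k/p$. Draw a uniform cut-off $\zeta_n\in[0,1]$. The cascade $\Phi_n$ begins with the permanent stages $(j,t_n(j,h),\infty)$ of the regressors that reach level $h$, in order of $j$. It continues with one copy of a candidate's stage for each of its labels below $\zeta_n$, in increasing order of the labels.

*Step 2 (sparse fit).* Form $z_{n,t}=y_t^{(n)}+\sigma_n\xi_{n,t}$, with standard normal $\xi_{n,t}$. Let $\kappa_n=2L\sigma_n$, and let $\psi_n$ be truncation to $[-3\kappa_n,3\kappa_n]$. For $\iota=(j,\pm,K)$ with $j\in[p+R]$ and $K\in\mathcal K$, define
$$\chi_{\iota,t}=\pm\frac{x^{(n)}_{t,j}}{2\sqrt K}\,\mathbf 1\Big\{\sum_{i\le t}(x^{(n)}_{i,j})^2\le K\Big\}.$$
Starting from $\omega_{\iota,0}=\sigma_ne^{-3L}$, compute
$$\pi_{n,t}=\sum_\iota\omega_{\iota,t-1}\chi_{\iota,t},\qquad \omega_{\iota,t}=\omega_{\iota,t-1}\Big(1+\chi_{\iota,t}\frac{\psi_n(z_{n,t}-\pi_{n,t})}{3\kappa_n}\Big).$$
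The fit passed to the next layer is $g_{n,t}=z_{n,t}-\psi_n(z_{n,t}-\pi_{n,t})$. Set $g_0=0$.

*Step 3 (screening).* For each candidate $(j,k,K)$, let $r$ be the regressor its stage would use if appended to $\Phi_n$. If and when the threshold $K$ is reached, a test is run. It *fires* if
$$\big|r^\top(z_n-\Phi_ng_{n-1})\big|>2L\sigma_n\|r\|.\tag{2}$$
The level $k_{n+1}(j,t)$ is the maximum of $k_n(j,t)$ and of $k+1$ over the tests $(j,k,K)$ of layer $n$ that have fired by date $t$.

**The nowcast.** All steps are causal. Once $y_t$ arrives, layers $1,\dots,N$ process date $t$ in turn, inserting any stage that starts on that date.

Before $y_t$ arrives, pass $x_t$ through the stages that started before $t$. Denote the resulting provisional quantities for the full cascade by $\alpha_t^\circ$, $P_t^\circ$ and $\pi^\circ_{N,t}$. The nowcast is
$$\widehat y_t=\frac{P_t^\circ(y)+\pi^\circ_{N,t}}{\alpha_t^\circ}\,\mathbf 1\{\alpha_t^\circ\ge1/2\}.$$
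Whatever the data, the expected number of stages is $O(NhL(p+R))$, and each costs $O(p+R)$ operations per date. The expected number of arithmetic operations, square roots and random draws is therefore polynomial in $p$, $R$, $T$ and $L$.

## 3 Theory

We make three assumptions.

**Assumption 1.** There is a filtration $(\mathcal G_t)$ such that $x_t$, $b_t$ and $a_t$ are $\mathcal G_{t-1}$-measurable and $(\varepsilon_t)$ is a martingale difference sequence. Moreover, $\sum_t\mathbb E[\varepsilon_t^2\mathbf 1\{|\varepsilon_t|>\sigma/2\}]\le\sigma^2$.

**Assumption 2.** The vector $\delta$ vanishes outside a nonrandom set $S$ of size $s\ge1$. There are constants $\varphi\ge1$ and $c_j>0$ such that, for each $j\in S$, $|\delta_j|\le c_j$ and the conditional law of $\delta_j$ given $(x_t,\,y_t-\delta_jw_{t,j})_{t\in[T]}$ has a density bounded by $\varphi/(2c_j)$.

**Assumption 3.** The quantities $p$, $R$, $T$, $\|w_t\|$, $|f_{t,k}|$, $c_j/\sigma$ and $|\gamma_k|/\sigma$ are all at most $e^L$.

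The tail condition in Assumption 1 holds with $\sigma=C\sqrt{\log(2T)}$ for standard Gaussian errors. It holds with $\sigma=2T^{1/(2q)}$ if $\mathbb E|\varepsilon_t|^{2q}\le1$ for some $q\ge1$. The predictors may respond to past errors.

Assumption 2 is the genericity condition. It holds with $\varphi=1$ if the $\delta_j$ are uniform on $[-c_j,c_j]$, independently of each other and of $(x,\gamma,a,\varepsilon)$. It holds with $\varphi=2/\epsilon$ if the entries of any fixed sparse vector are multiplied by independent uniform variables on $[1-\epsilon,1+\epsilon]$, where $\epsilon\le1$. It excludes predictors that reveal $\delta$, such as lags of $y$. These are treated in Corollary 2.

Assumption 3 only fixes orders of magnitude. The procedure does not use $S$, $s$, $\varphi$ or the $c_j$.

The first result replaces the eigenvalue condition. It says that the filters shrink every relevant predictor almost as fast as the noise level falls.

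**Lemma 3.1.** *Under Assumptions 2 and 3, for every $j\in S$,*
$$\mathbb E\Big[\max_{n\in[N]}\frac{c_j\|x_j^{(n)}\|}{\sigma_n}\Big]\le\varphi\,\varrho^{h+1}L^{Ch^3}.$$

Without filtering, this ratio would grow by $\varrho$ in each of the $h^2$ layers. When it grows, the new layer measures $\delta_j$ more precisely than the earlier ones. The earlier fits are then unlikely to cancel the contribution of predictor $j$, so a test fires. After $h$ promotions the predictor is partialled out permanently.

Let $A=\mathbb E\sum_ta_t^2$. The main result is the following.

**Theorem 3.1.** *Under Assumptions 1, 2 and 3,*
$$\mathbb E\sum_{t=1}^T\min\{(\widehat y_t-m_t)^2,\sigma^2\}\le CA+\Lambda\sigma^2(\varphi s+R),\qquad \Lambda=\exp\Big\{C\Big(\frac Lh+h^3\log L\Big)\Big\}.$$
*For $h=\lceil(L/\log L)^{1/4}\rceil$, we have $\log\Lambda\lesssim L^{3/4}(\log L)^{1/4}$. In particular, $\Lambda=T^{o(1)}$ when $L=O(\log T)$.*

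If $|m_t|\le\sigma$, truncating the nowcasts to $[-\sigma,\sigma]$ gives the same bound for the uncapped loss, up to a factor of four. In general, the expected number of dates with an error above $\sigma$ is at most $CA/\sigma^2+\Lambda(\varphi s+R)$, however many shocks hit the predictors.

For bounded $\varphi$, the term in $s$ is optimal up to $\Lambda$. Take $s\le\min(p,T)$, $w_{t,j}=\mathbf 1\{t=j\}$, no noise, and $\delta_1,\dots,\delta_s$ independent and uniform on $[-\sigma,\sigma]$. Every nowcaster has expected loss at least $\sigma^2/3$ on each of the first $s$ dates. Scaling these predictors up shows that the cap cannot be dropped.

We next let the procedure estimate its own factors. Let $\bar w_t$ be a subvector of $w_t$, such as the macroeconomic panel. Put $G_t=\sum_{i\le t}\bar w_i\bar w_i^\top$ and choose $\bar\lambda\ge1$. Let $M$ be the projector on the orthogonal complement of the loading vectors selected so far, initially the identity. At date $t$, while $MG_tM$ has an eigenvalue above $\bar\lambda$, select its leading unit eigenvector and update $M$. If $v_k$ is selected at date $t_k$, the $k$th factor is $f_{t,k}=v_k^\top\bar w_t\mathbf 1\{t\ge t_k\}$. This is essentially the online principal components rule of Karnin and Liberty (2015).

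**Corollary 1.** *Let $m_t=w_t^\top\delta+\bar w_t^\top\theta+a_t$, with $\theta$ nonrandom and $\|\theta\|\le\sigma e^L$. Suppose that Assumptions 1–3 hold with $(\bar w_t,\theta)$ in place of $(f_t,\gamma)$. For $R_0\ge1$, let $\epsilon_0$ be the probability that $G_T$ has more than $R_0$ eigenvalues above $\bar\lambda/3$. With the factors above,*
$$\mathbb E\sum_{t=1}^T\min\{(\widehat y_t-m_t)^2,\sigma^2\}\le CA+CLR_0\bar\lambda\|\theta\|^2+\Lambda\sigma^2(\varphi s+R_0)+\sigma^2T\epsilon_0.$$

For comparison with Beyhum and Striaukas, let $\bar w_t=\mathcal Bf_t^*+u_t$ contain $p_x$ series with a fixed number of strong factors. Let these enter $m_t$ with a bounded coefficient $\gamma^*$. Taking $\theta=\mathcal B(\mathcal B^\top\mathcal B)^{-1}\gamma^*$ gives $f_t^{*\top}\gamma^*=\bar w_t^\top\theta-u_t^\top\theta$ and $\|\theta\|^2=O(1/p_x)$.

Suppose that $\mathbb E[u_tu_t^\top]$ has bounded operator norm, and that $\sum_tu_tu_t^\top$ has operator norm $O(T+p_x)$ with probability at least $1-1/T$. Take $\bar\lambda$ to be a large multiple of $T+p_x$. For $\sigma\ge1$ and $L=O(\log T)$, the average loss is at most
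$$\frac{CA}T+T^{o(1)}\Big(\frac{\sigma^2\varphi s}T+\frac1{p_x}\Big).$$
The approximation, sparsity and factor terms of their in-sample rate thus reappear out of sample.

The last result restores the autoregressive terms and lets the model change at unknown dates.

**Corollary 2.** *Fix $J\le T$. Suppose that $|y_t|\le\sigma/4$ at all dates and that $\mathcal G_{t-1}$ contains everything observed before $y_t$. There is a procedure, polynomial-time for fixed $J$, with the following property. Let $I\subset[T]$ be any nonrandom interval on which, for some nonrandom $\rho\in[-T,T]^J$, the series $y_t-\sum_{i\le J}\rho_iy_{t-i}$ satisfies (1) and Assumptions 1–3. Then*
$$\mathbb E\sum_{t\in I}\big(\widehat y_t-\mathbb E[y_t\mid\mathcal G_{t-1}]\big)^2\le C\,\mathbb E\sum_{t\in I}a_t^2+\Lambda\sigma^2(\varphi s+R+J).$$

## 4 Conclusion

For generic coefficients and martingale difference errors, the sparse plus dense rate is attainable in real time and in polynomial time, under a capped loss and up to a subpolynomial factor. Stationarity, mixing and eigenvalue lower bounds are not needed. It remains open whether $\Lambda$ can be made polylogarithmic, and whether the result extends to large vector autoregressions, where the predictors depend on the coefficients.

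## Appendix A. Proofs

Section A.1 proves Theorem 3.1, Section A.2 the corollaries, and Section A.3 Lemma 3.1. Auxiliary lemmas are in Section A.4 and a known result is recalled in Section A.5. By rescaling, we take $\sigma=1$ throughout. Define
$$\mathcal U=R+\sum_{j\in S}\Big(1+\mathbb E\max_{n\in[N]}\frac{c_j\|x_j^{(n)}\|}{\sigma_n}\Big),\qquad \mu_n=\frac1p\sum_{j\in[p]}B^{k_n(j,T)}.$$
Let $Q_n$ count the permanent stages and the candidates' labels in layers $1,\dots,n$, including labels above the cut-offs, with $Q_0=0$. The labels of a layer are independent of its levels, $B^h=p$, and $\mu_n$ is nondecreasing. Hence
$$\mathbb EQ_n\lesssim NhL(\mathbb E\mu_n+R)\le L^4(\mathbb E\mu_n+R).\tag{3}$$

### A.1 Proof of Theorem 3.1

Let $\varepsilon_t'$ be $\varepsilon_t\mathbf 1\{|\varepsilon_t|\le1/2\}$ minus its conditional mean. Then $|\varepsilon'_t|\le1$ and $\mathbb E\|\varepsilon-\varepsilon'\|^2\le1$. Move $\varepsilon-\varepsilon'$ into $a$. This replaces $A$ by at most $2A+2$, and the original expected loss is at most twice the new one plus 2. We may therefore assume $|\varepsilon_t|\le1$. Now $a_t$ is only $\mathcal G_t$-measurable, which is all that is used below.

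*Step 1: few tests fire.* Fix $n$ and condition on the data and the layers below $n$. This fixes the candidates and the series $v=y^{(n-1)}-g_{n-1}$. Let $\Phi^\zeta$ be the cascade of layer $n$ with cut-off $\zeta$. Let $D_{j,k,K}(\zeta)$ be the decrease in $\|\Phi^\zeta v\|^2$ caused by appending the stage of candidate $(j,k,K)$.

As $\zeta$ increases, that stage is appended at rate $B^k/p$, independently of earlier labels. Since $\zeta_n$ is uniform,
$$\mathbb E\sum_{j,k,K}\frac{B^k}pD_{j,k,K}(\zeta_n)=\mathbb E\big[\|\Phi^0v\|^2-\|\Phi^1v\|^2\big]\le\mathbb E\big[\|v\|^2-\|\Phi^1v\|^2\big].\tag{4}$$

By Lemma A.1(i), the quadratic form $\|v\|^2-\|\Phi^1v\|^2$ lies between $0$ and $\|v\|^2$. Splitting off $\varepsilon^{(n-1)}$ bounds it by
$$2\big(\|\varepsilon\|^2-\|\Phi^1\varepsilon^{(n-1)}\|^2\big)+2\|v-\varepsilon^{(n-1)}\|^2.$$
By Lemmas A.2 and A.3, the unconditional expectation of this is at most a constant times
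$$Z_n=A+L^2\sigma_{n-1}^2\,\mathcal U+L\sigma_{n-1}\mathbb EQ_n.$$
For $n=1$, use $v-\varepsilon=b+a$ and $\|b\|\le e^{4L}\le\sigma_0$ in place of Lemma A.3.

The statistic in (2) is $r^\top\Phi_nv+\sigma_nr^\top\xi_n$. If the test fires, one of these terms exceeds $L\sigma_n\|r\|$ in absolute value. Since $r$ is independent of $\xi_n$, the second does so with conditional probability at most $2e^{-L^2/2}\le1/B$. If the first does, then Lemma A.1(i) and $\|r\|^2\ge\eta$ give
$$D_{j,k,K}(\zeta_n)=\frac{(r^\top\Phi_nv)^2}{\eta+\|r\|^2}\ge\sigma_n^2.$$
Each test $(j,k,K)$ that fires adds at most $B^{k+1}/p$ to $\mu_{n+1}-\mu_n$. Thus (4) yields
$$\mathbb E\mu_{n+1}\lesssim hL\,\mathbb E\mu_n+BZ_n/\sigma_n^2.\tag{5}$$

*Step 2: the number of stages.* Put $H=BA/\sigma_N^2+B\varrho^2\mathcal U$, so that $H\ge R+1$. Since $\sigma_N\ge B\varrho$, we have $B\sigma_{n-1}/\sigma_n^2\le1$. Then (3) and (5) give
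$$\mathbb E\mu_{n+1}\lesssim L^5(\mathbb E\mu_n+H).$$
Iterating from $\mu_1=1$ and using (3) again, we get $L\,\mathbb EQ_N\le L^{C_0N}H$ for a numerical constant $C_0\ge1$. So far only $\sigma_N\ge B\varrho$ has been used, so this defines $C_0$ without circularity. With $\sigma_N=L^{C_0N}B\varrho$,
$$L\sigma_N\mathbb EQ_N\le A+\varrho\sigma_N^2\,\mathcal U.\tag{6}$$

*Step 3: the nowcasts.* Call a date regular if no stage starts on it and the full cascade has $\alpha_t\ge1/2$. By Lemma A.1(iii), at most $CLQ_N$ dates are not regular, and each contributes at most 1 to the loss.

On a regular date the provisional and final quantities agree, so $\alpha_t(y_t-\widehat y_t)=y_t^{(N)}-\pi_{N,t}$. Equivalently,
$$\alpha_t(m_t-\widehat y_t)=(b_t^{(N)}-\pi_{N,t})+a_t^{(N)}+(\varepsilon_t^{(N)}-\varepsilon_t)+(1-\alpha_t)\varepsilon_t.$$
Apply Lemmas A.3, A.1(i), A.2 and A.1(iii) to the four terms in turn. Together with (6), they give
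$$\mathbb E\sum_t\min\{(\widehat y_t-m_t)^2,1\}\lesssim A+L^2\sigma_N^2\,\mathcal U+L\sigma_N\mathbb EQ_N\lesssim A+L^2\varrho\sigma_N^2\,\mathcal U.$$
By Lemma 3.1, the last term is at most $L^{Ch^3}B^2\varrho^{h+4}(\varphi s+R)$. Finally, $B^2\varrho^{h+4}\le e^{22L/h}$. ∎

### A.2 Proofs of the corollaries

*Proof of Corollary 1.* Consider the first date at which $G_t$ has more than $R_0$ eigenvalues above $\bar\lambda/3$. It is predictable and is a function of the predictors. Setting all series to zero from that date on preserves the assumptions and changes the expected loss by at most $T\epsilon_0$. We may therefore suppose that there is no such date.

Let $V=(v_1,\dots,v_{R'})$ contain the selected vectors, which are orthonormal. The eigenvector equation gives $v_i^\top G_{t_k}v_k=0$ for $i>k$. Hence, for $v$ in the span of $v_{k+1},\dots,v_{R'}$,
$$(v_k+v)^\top G_T(v_k+v)\ge(v_k+v)^\top G_{t_k}(v_k+v)\ge\bar\lambda.$$
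Gram–Schmidt orthogonalization then gives $\det(V^\top G_TV)\ge\bar\lambda^{R'}$. If $R'>R_0$, eigenvalue interlacing bounds this determinant by $e^{3LR_0}(\bar\lambda/3)^{R'-R_0}$. Therefore $R'\le R:=\min(p,4LR_0)$. Pad the factors with zero series up to $R$, which does not affect the procedure.

Set $\gamma_k=v_k^\top\theta$, and let $M_t$ be the projector after the selections of date $t$. Then
$$\bar w_t^\top\theta=f_t^\top\gamma+\theta^\top M_t\bar w_t,$$
and both terms are predictable. There are at most $R+1$ intervals on which $M_t$ is constant. On each, the selection rule gives $\sum_t(\theta^\top M_t\bar w_t)^2\le\bar\lambda\|\theta\|^2$. Add this remainder to $a_t$ and apply Theorem 3.1, absorbing a factor $4L$ into $\Lambda$. ∎

*Proof of Corollary 2.* Create one expert for each starting date and each $\tilde\rho$ in a grid on $[-T,T]^J$ with mesh $1/(JT^2)$. The expert runs the procedure on $y_t-\sum_i\tilde\rho_iy_{t-i}$, adds the autoregressive part back, and truncates to $[-1/4,1/4]$. Aggregate the experts by Lemma A.4. The logarithm of their number is at most $CJL$.

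Consider the expert that starts with $I$ and whose $\tilde\rho$ is nearest to $\rho$. Its input differs from the ideal input $y_t-\sum_i\rho_iy_{t-i}$ by a series $d$ with $\|d\|\le1/T$. Condition on the data, labels and cut-offs. The cascades and sparse fits depend on the input only through the variables $z_{n,t}$.

By the chain rule over layers and Lemma A.1(i), the Kullback–Leibler divergence between the laws of these variables under the two inputs is at most $N\|d\|^2/(2\sigma_N^2)\le1/(2T^2)$. By Pinsker's inequality, they can be coupled to agree with probability at least $1-1/T$. When they agree, the two nowcasts differ by at most $2|P_t^\circ(d)|\le2\|d\|$, by Lemma A.1(i) applied to $(d_1,\dots,d_{t-1},0)$.

This expert therefore satisfies the bound of Theorem 3.1 up to an additive constant, and truncation makes the cap inactive. For any nowcast issued before $y_t$, the expected squared errors for $y_t$ and for its conditional mean differ by $\mathbb E\varepsilon_t^2$. Taking expectations in Lemma A.4 completes the proof. ∎

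### A.3 Proof of Lemma 3.1

Fix $j\in S$. Condition on the regressors, the series $(y_t-\delta_jw_{t,j})_t$, and all labels and cut-offs, drawn in advance for every possible candidate. The conditional density of $\delta_j$ is at most $3\varphi$ times that of $N(0,c_j^2)$. At the cost of this factor, we may assume $\delta_j\sim N(0,c_j^2)$.

Define the *size* of a set of dates $I$ in layer $n$ as
$$\frac{c_j}{\sigma_n}\Big(\sum_{t\in I}(x_{t,j}^{(n)})^2\Big)^{1/2}.$$
Let $u_n(t)$ be the size of $[t]$, and put $U_n(t)=\max\{1,u_1(t),\dots,u_n(t)\}$ and $U_0(t)=1$. By Assumption 3 and Lemma A.1(i), $u_0(t)\le1$ and $u_n(t)\le\varrho u_{n-1}(t)$. Thus $U_n(t)$ is nondecreasing in both arguments, $U_n(t)\le\varrho U_{n-1}(t)$, and $U_n(t)\le e^{3L}$.

Set $M_{-1}=1$ and, for $0\le k<h$,
$$M_k=\max\{U_n(t):n\in[N],\ t\in[T],\ k_n(j,t)\le k\}.$$
Lemma A.1(i), and Lemma A.1(ii) for the permanent stage of $j$ if there is one, give
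$$u_n(T)\le\varrho\,u_{n-1}\big(t_n(j,h)-1\big)+1\le2\varrho M_{h-1}.\tag{7}$$
It remains to bound $\mathbb EM_{h-1}$.

*Step 1: a filtration indexed by precision.* Each $z_{n,t}$ equals an offset plus $\delta_jx_{t,j}^{(n)}+\sigma_n\xi_{n,t}$. The offset, the slope and $U_n(t)$ are functions of the $z_{n',t'}$ with $n'<n$ and $t'\le t$.

Reveal the $z_{n,t}$ one at a time. An unrevealed pair $(n,t)$ is available once $(n-1,t)$ and $(n,t-1)$ have been revealed, when these exist. Always reveal an available pair with the smallest $U_n(t)$, breaking ties by a fixed rule. By monotonicity, pairs are revealed in nondecreasing order of $U_n(t)$.

For $q\ge1$, the moment when exactly the pairs with $U_n(t)\le q$ have been revealed is a stopping time. Let $\mathcal A(q)$ be the information at that moment. These $\sigma$-fields increase with $q$.

Each slope and offset is known before its observation is revealed, and the revealed dates of each layer have size at most $q$. By Bayes' formula, $\delta_j$ is Gaussian given $\mathcal A(q)$, with variance at least $c_j^2/(1+Nq^2)$. The unrevealed $\xi_{n,t}$ remain independent standard normal variables, independent of $\delta_j$.

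*Step 2: precise tests rarely fail.* Let $q\le q'$ be powers of 4 in $[1,4e^{3L}]$. If $q'\le4q$, let $E(q,q')$ be the sure event. Otherwise, let it be the event that some test of predictor $j$, run in a layer $n$ at a date $t$, fails to fire although
$$U_{n-1}(t)\le q,\qquad U_n(t)\le q',\qquad\text{and its window has size at least }q'/9.$$
Then $E(q,q')\in\mathcal A(q')$. We claim that
$$\mathbb P\big(E(q,q')\mid\mathcal A(q)\big)\le CL^6q/q'.\tag{8}$$

We may assume $q'\ge16q$. Predictor $j$ has at most $Nh(4L+1)$ tests, so fix one. Whether it is run at a date with $U_{n-1}(t)\le q$ and with size at least $q'/9$ is determined by $\mathcal A(q)$. In that case, so are its regressor $r$ and the values of $\Phi_ng_{n-1}$ on its window.

The revealed dates have size at most $q\le q'/16$, so they carry less than half of $\|r\|^2$. Given $\mathcal A(q)$, the statistic $r^\top(z_n-\Phi_ng_{n-1})/(\sigma_n\|r\|)$ is therefore Gaussian, and the unrevealed dates give $\delta_j$ a coefficient of at least $\|r\|/(2\sigma_n)\ge q'/(18c_j)$. Its standard deviation is at least $q'/(18q\sqrt{2N})$. It falls in $[-2L,2L]$ with probability at most $CLhq/q'$. A union bound proves (8).

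*Step 3: growth forces a chain of failures.* Write $\langle u\rangle$ for the smallest power of 4 that is at least $u$. Fix $k<h$, and let $(n^*,t^*)$ attain $M_k$. For $0\le n<n^*$, put
$$q_n=\big\langle\max\{M_{k-1},U_n(t^*)\}\big\rangle.$$
This sequence is nondecreasing, and
$$q_0=\langle M_{k-1}\rangle,\qquad \langle M_k\rangle/(4\varrho)\le q_{n^*-1}\le\langle M_k\rangle.\tag{9}$$

We show that $E(q_{n-1},q_n)$ occurs for $1\le n<n^*$. Only the case $q_n\ge16q_{n-1}$ needs proof. In that case $u_n(t^*)>q_n/4\ge4M_{k-1}$, which forces $k_n(j,t^*)=k$.

The dates before $t_n(j,k)$ have size at most $M_{k-1}$. Hence $[t_n(j,k),t^*]$ has size at least $\sqrt{15/16}\,q_n/4\ge1$, and the sum of squares of $x_j^{(n)}$ on this interval is at least $\eta$. Let $K$ be the largest element of $\mathcal K$ not exceeding that sum. It is at least a quarter of the sum.

The test $(j,k,K)$ of layer $n$ is thus run at some date $t\le t^*$ and has size at least $q_n/9$. It does not fire, because $k_{n+1}(j,t^*)\le k_{n^*}(j,t^*)\le k$. The two conditions on $U$ hold by monotonicity. So $E(q_{n-1},q_n)$ occurs.

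*Conclusion of the proof.* Concatenate these pairs over $k=0,\dots,h-1$, and pad with pairs of equal numbers. This produces a chain $q_1\le q_1'\le q_2\le\dots\le q'_{hN}$ for which every $E(q_i,q_i')$ occurs. By (9), $M_{h-1}\le(4\varrho)^h\prod_iq_i'/q_i$. Summing over all deterministic chains,
$$M_{h-1}\le(4\varrho)^h\sum_{\text{chains}}\ \prod_{i=1}^{hN}\frac{q_i'}{q_i}\,\mathbf 1_{E(q_i,q_i')}.$$
There are at most $(CL)^{2hN}$ chains. In each, the first $i-1$ events belong to $\mathcal A(q_i)$. Successive conditioning and (8) bound the expectation of each product by $(CL^6)^{hN}$. Hence $\mathbb EM_{h-1}\le\varrho^hL^{Ch^3}$, and (7) gives the lemma. ∎

### A.4 Auxiliary lemmas

**Lemma A.1.** *Under Assumption 3, the following hold.*

*(i) For every $t$, $\sum_{i\le t}(\Phi_rv)_i^2=\sum_{i\le t}v_i^2-(\sum_{i\le t}r_iv_i)^2/F_t$. In particular, no cascade increases a sum of squares over $[t]$.*

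*(ii) If $r_t=v_t\mathbf 1\{t\ge t_0\}$, then $\|\Phi_rv\|^2\le\sum_{t<t_0}v_t^2+\eta$.*

*(iii) A cascade with $Q$ stages satisfies $\sum_t(1-\alpha_t)\le3LQ$.*

*Proof.* With $Y=\sum_{i<t}r_iv_i$, expansion gives
$$\frac{(F_{t-1}v_t-r_tY)^2}{F_{t-1}F_t}=v_t^2-\frac{(Y+r_tv_t)^2}{F_t}+\frac{Y^2}{F_{t-1}}.$$
Summing proves (i). Part (ii) follows from $\|r\|^2-\|r\|^4/(\eta+\|r\|^2)\le\eta$. For (iii), use $1-\alpha_t\le\log(1/\alpha_t)$. Each stage contributes $\frac12\log(F_T/\eta)\le3L$ to the sum, since $\|r\|^2\le e^{3L}$ by (i). ∎

The next two lemmas are in the setting of Section A.1, so $|\varepsilon_t|\le1$. Let $\mathcal F_t$ be generated by $\mathcal G_t$, all labels and cut-offs, and the $\xi_{n,i}$ with $i\le t$. Then $(\varepsilon_t)$ is a martingale difference sequence for $(\mathcal F_t)$. Provisional quantities at date $t$ are $\mathcal F_{t-1}$-measurable. They equal the final ones unless a stage starts at $t$, in which case we call $t$ exceptional.

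**Lemma A.2.** *Let $\Phi$ be the composition of layers $1,\dots,n$, where layer $n$ uses the cut-off $\zeta_n$ or the cut-off $1$. Then*
$$\mathbb E\big[\|\varepsilon\|^2-\|\Phi\varepsilon\|^2\big]+\tfrac12\mathbb E\|\varepsilon-\Phi\varepsilon\|^2\lesssim L\,\mathbb EQ_n,$$
*and both terms are nonnegative.*

*Proof.* Nonnegativity follows from Lemma A.1(i). With $v=\varepsilon-\Phi\varepsilon$, the left side is $\mathbb E\sum_t(2\varepsilon_tv_t-v_t^2/2)$. Each summand is at most 2, and is nonpositive if $|v_t|\ge4$. On a non-exceptional date, $v_t=(1-\alpha_t)\varepsilon_t+P_t^\circ(\varepsilon)$. Hence, on every date,
$$2\varepsilon_tv_t-\frac{v_t^2}2\le2(1-\alpha_t)+2\varepsilon_tP_t^\circ(\varepsilon)\mathbf 1\{|P_t^\circ(\varepsilon)|\le5\}+12\cdot\mathbf 1\{t\text{ exceptional}\}.$$
The middle term has mean zero, and at most $Q_n$ dates are exceptional. Apply Lemma A.1(iii). ∎

**Lemma A.3.** *For every $n\in[N]$,*
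$$\mathbb E\sum_t\min\{(b_t^{(n)}-\pi_{n,t})^2,4\kappa_n^2\}+\mathbb E\|y^{(n)}-g_n-\varepsilon^{(n)}\|^2\lesssim A+L^2\sigma_n^2\,\mathcal U+L\sigma_n\mathbb EQ_n.$$

*Proof.* Write $\kappa=\kappa_n$, $\psi=\psi_n$, $\Delta_t=b_t^{(n)}-\pi_{n,t}$ and $\ell_t=\psi(z_{n,t}-\pi_{n,t})/(3\kappa)\in[-1,1]$. The weights stay positive, and the update gives
$$\sum_t\ell_t\pi_{n,t}=\sum_\iota(\omega_{\iota,T}-\omega_{\iota,0}),\qquad\sum_\iota\omega_{\iota,0}\le\sigma_n.$$

For each $j$ with $\beta_j\ne0$, let $K$ be the smallest element of $\mathcal K$ that is at least $\|x_j^{(n)}\|^2$. Put $\iota=(j,\operatorname{sign}\beta_j,K)$ and $\Gamma_j=2|\beta_j|\sqrt K$. Then $\beta_jx_{t,j}^{(n)}=\Gamma_j\chi_{\iota,t}$ and $\sum_t\chi_{\iota,t}^2\le1/4$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\sum_t\ell_t\beta_jx_{t,j}^{(n)}-\omega_{\iota,T}\le\Gamma_j\Big(\log\frac{\omega_{\iota,T}}{\omega_{\iota,0}}+\frac14\Big)-\omega_{\iota,T}\le\Gamma_j\log\frac{\Gamma_j}{\omega_{\iota,0}}\le CL\Gamma_j.$$
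The second inequality follows by maximizing over $\omega_{\iota,T}$.

We have $\Gamma_j\le4|\beta_j|\|x_j^{(n)}\|+2$, and factors satisfy $\|x_j^{(n)}\|^2\le\eta$ by Lemma A.1. Summing over $j$ gives
$$\mathbb E\sum_t\Delta_t\,\psi(z_{n,t}-\pi_{n,t})\lesssim L^2\sigma_n^2\,\mathcal U.\tag{10}$$

Next, write $z_{n,t}-\pi_{n,t}=\Delta_t+\nu_t+d_t$, where
$$\nu_t=\varepsilon_t+\sigma_n\xi_{n,t}\mathbf 1\{|\xi_{n,t}|\le L\},\qquad d_t=a_t^{(n)}+\varepsilon_t^{(n)}-\varepsilon_t+\sigma_n\xi_{n,t}\mathbf 1\{|\xi_{n,t}|>L\}.$$
Then $|\nu_t|\le\kappa$. Lemmas A.1 and A.2, with $T\le e^L$, give $\mathbb E\|d\|^2\lesssim A+L\,\mathbb EQ_n+\sigma_n^2$. Let $\bar\Delta_t$ be $\Delta_t$ truncated to $[-2\kappa,2\kappa]$. Dropping $t$, we claim that
$$\Delta\,\psi(\Delta+\nu+d)\ge\tfrac12\bar\Delta^2+\bar\Delta\nu-d^2.\tag{11}$$

By symmetry, take $\Delta\ge0$ and write $\Delta=\bar\Delta+u$ with $u\ge0$. As $\psi$ is nondecreasing and 1-Lipschitz, $\psi(\Delta+\nu+d)\ge\bar\Delta+\nu-|d|$. If $u>0$, then $\bar\Delta+\nu\ge0$, so
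$$u\,\psi(\Delta+\nu+d)\ge u\min(0,u-|d|)\ge-d^2/4.$$
These two bounds and $\bar\Delta|d|\le(\bar\Delta^2+d^2)/2$ prove (11).

The variable $\xi_{n,t}$ is symmetric and independent of $\bar\Delta_t$, and the provisional value $\bar\Delta_t^\circ$ is $\mathcal F_{t-1}$-measurable. Therefore
$$\Big|\mathbb E\sum_t\bar\Delta_t\nu_t\Big|=\Big|\mathbb E\sum_t(\bar\Delta_t-\bar\Delta_t^\circ)\varepsilon_t\Big|\le4\kappa\,\mathbb EQ_n.$$
With (10) and (11), this gives the required bound on $\mathbb E\|\bar\Delta\|^2$, the first term of the lemma.

For the second term,
$$y_t^{(n)}-g_{n,t}-\varepsilon_t^{(n)}=a_t^{(n)}+\psi(\Delta_t+\nu_t+d_t)-\nu_t-d_t.$$
Since $|\psi(\Delta_t+\nu_t)-\nu_t|\le\min(|\Delta_t|,4\kappa)$, this is at most $|a_t^{(n)}|+2|\bar\Delta_t|+2|d_t|$ in absolute value. ∎

### A.5 Pre-existing results

The following is the standard bound for exponential weights under an exp-concave loss (Cesa-Bianchi and Lugosi, 2006, Chapter 3). Late starts are handled as in Freund et al. (1997), by letting an expert copy the aggregate until it starts.

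**Lemma A.4.** *Let the outcomes and the forecasts of $M$ experts lie in $[-c,c]$, each expert being active from a given date on. Consider the weighted average with weights proportional to $\exp\{-\text{cumulative squared error}/(8c^2)\}$. On every interval that begins with an expert's starting date, its cumulative squared error exceeds that expert's by at most $8c^2\log M$.*
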